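\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\scp}{sc}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\TV}{TV}

\title{Linear-Size Sum-Product-Quotient Networks\\ Can Be Maximally Hard for Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest possible gap between Sum-Product Networks (SPNs) and
Sum-Product-Quotient Networks (SPQNs). Any distribution on $N$ bits can be
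tabulated by a decomposable and complete SPN with $B_N+1$ nodes, where
$B_N=3\cdot2^{N/2}$ for even $N$ and $B_N=2\sqrt2\cdot2^{N/2}$ for odd $N$. We
construct a tractable SPQN with $O(N)$ nodes and edges for which this table is
asymptotically the best SPN: $(1-o(1))B_N$ nodes are needed, even to reach total
variation distance $o(1)$. With $o(2^{N/2})$ nodes the distance tends to one.
The lower bound is optimal including its leading constant, and the size of the
SPQN is optimal up to a constant factor. The original separation of Sharir and
Shashua was $O(N^2)$ against $2^{\Omega(\sqrt N)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sum-Product Networks (SPNs) \citep{poon} describe a probability distribution by a
circuit of weighted sums and products. When the circuit is decomposable and
complete (D\&C), exact inference takes a single pass over it. These conditions
have a cost. \citet{martens} exhibited a tractable distribution on $N$ bits that
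needs D\&C SPNs of size $2^{\Omega(\sqrt N)}$.

\citet{sharir} added quotient nodes, which compute conditional probabilities, and
showed that the resulting Sum-Product-Quotient Networks (SPQNs) keep tractable
inference under weaker structural conditions. Their main result concerns a
distribution on triangle-free graphs with $N$ potential edges. It has a tractable
SPQN of size $O(N^2)$, whereas D\&C SPNs that approximate it arbitrarily well
have size $2^{\Omega(\sqrt N)}$. Size here is the number of internal nodes. For
other functions, lower bounds of $2^{\Omega(N)}$ are known for decomposable
circuits \citep{bova,goncalves}, and a bound of $2^{(1/2-o(1))N}$ product gates
is known for exact monotone computation \citep{gashkov}.

In this paper we prove the optimal separation. Put
\[
 B_N=\min_{a\in\mathbb Z}\left(2^a+2\cdot2^{N-a}\right)=
 \begin{cases}3\cdot2^{N/2}&N\text{ even},\\ 2\sqrt2\cdot2^{N/2}&N\text{ odd}.\end{cases}
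\]
Every distribution on $N$ bits has a D\&C SPN of size at most $B_N+1$, which just
lists its probabilities. For every large $N$ we give a tractable SPQN with $O(N)$
nodes and edges, such that any D\&C SPN of size $s$ at total variation distance
$\epsilon$ from it satisfies
\[
 s\ \ge\ \left(1-6\epsilon-2^{-\Omega(N)}\right)B_N
 \qquad\text{and}\qquad
 \epsilon\ \ge\ 1-\sqrt{s/2^{N/2}}-2^{-\Omega(N)} .
\]
The first inequality makes this SPQN as hard for SPNs as the hardest of all
distributions, up to a factor $1-o(1)$. The second shows that allowing any fixed
error below one saves only a constant factor. We also show that every tractable
SPQN this hard has $\Omega(N)$ nodes.

Sec.~\ref{sec:pre} recalls the two models. Sec.~\ref{sec:model} shows how an SPQN
can evaluate a Boolean circuit with constant overhead and no additional
variables. Sec.~\ref{sec:analysis} presents the separation, and
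sec.~\ref{sec:discussion} relates it to earlier work. Complete proofs are in
app.~\ref{app:proofs}.

\section{Preliminaries}\label{sec:pre}

We use the definitions of \citet{sharir}. An SPN over $z_1,\ldots,z_N$ is a
rooted directed acyclic graph. Its leaves are the indicators $\ind{z_i=0}$ and
$\ind{z_i=1}$, and each internal node is a product, or a sum with positive
weights of total one. Inputs range over $\{0,1,*\}^N$, and both indicators of
$z_i$ equal one when $z_i=*$. The scope $\scp(v)$ is the set of variables below
$v$, and the root has scope $[N]$. We write $\Psi_v$ for the function computed at
$v$, and $\Psi$ for that of the root. The \emph{size} of a network is its number
of internal nodes. Fan-in and depth are unrestricted.

\begin{definition}
An SPN is \emph{D\&C} if the children of each product node have pairwise disjoint
scopes, and the children of each sum node have equal scopes.
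\end{definition}

Each node of a D\&C SPN computes a distribution on its scope. Unnormalized
weights can be normalized without changing the size \citep{peharz}.

An SPQN may also contain quotient nodes, each with a numerator $\mathrm{nu}$ and
a denominator $\mathrm{de}$. The \emph{effective scope} $\eff(v)$ is $\{i\}$ at a
leaf of $z_i$, the union of the children's effective scopes at a sum or product,
and $\eff(\mathrm{nu})\setminus\eff(\mathrm{de})$ at a quotient. The
\emph{conditioning scope} is $\cond(v)=\scp(v)\setminus\eff(v)$.

\begin{definition}\label{def:tractable}
An SPQN is \emph{tractable} if it has the following properties.
\begin{enumerate}[nosep]
\item \emph{Conditional completeness.} The children of a sum have equal effective
scopes.
\item \emph{Conditional decomposability.} The children of a product have disjoint
effective scopes, and the graph on them with an arc $c\to c'$ whenever
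$\eff(c)\cap\cond(c')\ne\emptyset$ is acyclic.
\item \emph{Conditional soundness.} At a quotient $v$ we have
$\eff(\mathrm{de})\subseteq\eff(\mathrm{nu})$ and
$\cond(\mathrm{de})\subseteq\cond(\mathrm{nu})$. On all of $\{0,1,*\}^N$, the
denominator is positive and equals the sum of the numerator over the Boolean
assignments to $\eff(v)$.
\end{enumerate}
It is \emph{strongly conditionally sound} if, in addition, setting the variables
of $\eff(v)$ to $*$ in the numerator always gives the denominator.
\end{definition}

Sharir and Shashua also consider networks built from \emph{valid Conditional
Mixing Operators} (CMOs). Such an operator computes
$\sum_iw_iA_iB_i/\sum_iw_iA_i$, where $A_i$ and $B_i$ are products of children
and the $A_i$ may be empty. Its sums and products obey conditions 1 and 2, and
the $B_i$ share one effective scope, on which no $A_i$ is conditioned. Its
children are valid CMOs, unless it is a positive mixture of the two indicators of
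one variable.

For distributions $d$ and $d'$, the total variation distance is
\[
 \TV(d,d')=\max_{Y}|d(Y)-d'(Y)|=1-\sum_z\min\{d(z),d'(z)\}.
\]
For $U\subseteq[N]$ we put $\bar U=[N]\setminus U$, and write $(b,a)$ for the
point with parts $b\in\bits^U$ and $a\in\bits^{\bar U}$. Throughout, $N$ is
sufficiently large.

\section{Boolean Computation in SPQNs}\label{sec:model}

The direct way to put a Boolean circuit into a generative model is to give each
gate its own variable. We cannot afford this, since even two extra variables
double $B_N$. Instead, each gate will be attached to a variable that is already
present, whose value is arbitrary and is later cancelled. This idea comes from
register programs and catalytic computation \citep{benor,buhrman}. We show that
it can be carried out within def.~\ref{def:tractable}.

\subsection{The Switch Operator}

In this section we identify a node with the function it computes.

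\begin{definition}\label{def:store}
A pair of nodes $(r_0,r_1)$ \emph{stores} a Boolean function $f$ \emph{at}
$t\in[N]$ if, for $e\in\bits$:
\begin{enumerate}[nosep]
\item $r_e$ is the root of a tractable, strongly conditionally sound SPQN, and
$\eff(r_e)=\{t\}$;
\item on $\{0,1,*\}^N$ we have $r_e\ge0$, $\ r_0+r_1\ge1$, and
$r_e|_{z_t=0}+r_e|_{z_t=1}=r_e|_{z_t=*}=1$;
\item on Boolean inputs, $r_e(z)=\ind{z_t\oplus f(z)=e}$.
\end{enumerate}
The scope of the pair is $\scp(r_0)\cup\scp(r_1)$.
\end{definition}

The two indicators of $z_t$, in either order, store the two constants at $t$.
Suppose that $(a_0,a_1)$ stores $f$ at $t$ and that its scope omits $t'$. Suppose
also that $(b_0,b_1)$ and $(b'_0,b'_1)$ store $g_0$ and $g_1$ at $t'$. The
\emph{switch} with \emph{control} $(a_0,a_1)$ is the pair
\begin{equation}\label{eq:switch}
 r_e=\frac{\frac12a_0b_e+\frac12a_1b'_e}{\frac12a_0+\frac12a_1},\qquad e\in\bits .
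\end{equation}
It stores $g_{z_t\oplus f}$ at $t'$. Switching once more on $z_t$ removes the
dependence on this variable, which leads to the following.

\begin{proposition}\label{prop:switch}
Let each of $\varphi_1,\ldots,\varphi_r$ be either a variable other than
$z_{t'}$, or a function stored by a pair whose scope omits $t'$. Then any Boolean
function of $\varphi_1,\ldots,\varphi_r$ can be stored at $t'$ using $O(2^r)$
switches. The new scope contains only $t'$, the given variables, and the scopes
of the given pairs.
\end{proposition}

See app.~\ref{app:switch} for the proof.

\subsection{Borrowing Variables as Workspace}

A circuit that ignores some of the variables can use them to store its gates.
Different circuits in one network may borrow different variables, so their
combination can depend on all of them.

\begin{theorem}\label{thm:compile}
Fix constants $k$ and $C$. Let $m\le n$ and
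$h=f_1\oplus\cdots\oplus f_k:\bits^n\to\bits^m$. Suppose that each $f_j$ has a
fan-in two Boolean circuit with at most $Cn$ gates, which does not read some set
$R_j$ of at least $n/C$ inputs. Then the uniform distribution on
$\{(x,h(x)):x\in\bits^n\}$ is computed exactly by a tractable, strongly
conditionally sound SPQN with $O(n)$ nodes and edges, all of whose weights are
$\frac12$. It is also approximated arbitrarily well by networks of valid CMOs
with $O(n)$ nodes and edges.
\end{theorem}

\begin{proof}[Proof Sketch]
Cut the gates of $f_j$, in topological order, into at most $|R_j|$ groups of
constant size, and store each group at its own variable of $R_j$. Then store each
bit of $h$ at the corresponding output variable. Each step is one application of
proposition~\ref{prop:switch} with constant $r$. The details are in
app.~\ref{app:compile}.
\end{proof}

\section{Analysis of Expressive Efficiency}\label{sec:analysis}

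We first record how large a separation could possibly be (see
app.~\ref{app:limits} for the proof).

\begin{proposition}\label{prop:limits}
Every distribution on $\bits^N$ has a D\&C SPN of size at most $B_N+1$. If it is
computed by a tractable SPQN of size $t$, then it also has a D\&C SPN of size at
most $3N2^t$.
\end{proposition}

Our hard distribution is uniform on a sparse set that looks random across every
partition of the variables. For $A\subseteq\bits^N$ and $b\in\bits^U$, let
$A_b=\{a\in\bits^{\bar U}:(b,a)\in A\}$ be the set of completions of $b$.

\begin{definition}\label{def:scattered}
Let $\rho=2^{-\lceil N/10\rceil}$ and $\gamma=2^{-N/20}$. A set
$A\subseteq\bits^N$ of size $\rho2^N$ is \emph{scattered} if:
\begin{enumerate}[nosep,label=(S\arabic*)]
\item $|A_b|\le(1+\gamma)\rho\,2^{N-|U|}$ whenever $|U|\le0.6N$ and
$b\in\bits^U$;
\item $|A_b\cap A_{b'}|\le2\rho^2\,2^{N-|U|}$ whenever $|U|\le0.6N$ and
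$b,b'\in\bits^U$ are distinct;
\item $|A_{b_1}\cap\cdots\cap A_{b_{12}}|\le11$ for every $U$ and all distinct
$b_1,\ldots,b_{12}\in\bits^U$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $d$ be the uniform distribution on a scattered set, or any distribution
within total variation distance $2^{-N}$ of it. Let $\Psi$ be computed by a D\&C
SPN of size $s$, and put $\epsilon=\TV(d,\Psi)$ and $\zeta=2^{-N/5000}$. Then
\begin{align}
 s&\ge(1-6\epsilon-\zeta)\,B_N,\label{eq:near}\\
 \epsilon&\ge1-\sqrt{s/2^{N/2}}-\zeta.\label{eq:far}
\end{align}
\end{theorem}

\begin{proof}[Proof Sketch]
By (S3), two independent blocks of variables that both take unlikely values
almost never form a point of $A$. By (S2), two values of one block have few
common completions. A node can therefore serve essentially one assignment to
about half of the variables, unless it wastes probability outside $A$.

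For eq.~\ref{eq:near} we follow a random sample down from the root. Apart from an
event of probability $O(\epsilon+\zeta)$, we meet a product node and then a sum
node that each serve one assignment to some $N-a$ variables, and then a node that
serves one assignment to the other $a$. The three nodes come from disjoint
classes. By (S1), a node serving one assignment to $j$ variables accounts for
about a $2^{-j}$ fraction of $A$ at most. Averaging over the samples bounds $s$
from below by roughly the mean of $2^a+2\cdot2^{N-a}$.

For eq.~\ref{eq:far} we write $\Psi$ as a mixture of at most $s$ products of
three factors, each on at most $N/2$ variables. A component of weight $\lambda$
overlaps $d$ in at most about $\sqrt{\lambda2^{-N/2}}$. Both arguments are given
in full in app.~\ref{app:lower}.
\end{proof}

SPQNs, on the other hand, reach scattered sets at linear cost.

\begin{theorem}\label{thm:upper}
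There is a scattered set $A\subseteq\bits^N$ whose uniform distribution is
computed exactly by a tractable, strongly conditionally sound SPQN with $O(N)$
nodes and edges. A network of valid CMOs with $O(N)$ nodes and edges computes a
distribution within total variation distance $2^{-N}$ of it.
\end{theorem}

\begin{proof}[Proof Sketch]
Since $\rho$ is exponentially small, a constant amount of independence suffices:
the graph of a $144$-wise independent hash function is scattered with high
probability. Such hash functions have linear-size circuits. We take the exclusive
or of $144$ of them, each ignoring a different block of the input. This preserves
the independence and supplies the workspace for theorem~\ref{thm:compile}. See
app.~\ref{app:upper}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the separation stated
in sec.~\ref{sec:intro}, both for general tractable SPQNs and for networks of
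valid CMOs. By proposition~\ref{prop:limits}, the constant in $B_N$ cannot be
raised, and a tractable SPQN whose distribution needs SPNs of size $2^{N/2}$ has
at least $N/2-\log_2(3N)$ nodes. Measured against the size $t$ of the SPQN, the
gap grows from the $2^{\Omega(t^{1/4})}$ of \citet{sharir} to $2^{\Theta(t)}$.

Theorem~\ref{thm:compile} also shows that negative weights cannot replace
quotients. This consequence relies on a lower bound from the recent preprint of
\citet{zhu}, which we state in app.~\ref{app:signed}. None of our other results
depends on it.

\begin{corollary}\label{cor:signed}
Given theorem 1.1 of \citet{zhu}, for infinitely many $N$ there is a tractable
SPQN with $O(N)$ nodes and edges whose distribution needs size
$N^{\Omega(\sqrt{\log N/\log\log N})}$ to be computed exactly by a D\&C SPN with
arbitrary complex weights.
\end{corollary}

\section{Discussion and Related Works}\label{sec:discussion}

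We have shown that removing the quotient nodes from a linear-size SPQN can force
an SPN to be as large as a full table of probabilities. The closest works are
\citet{sharir}, whose theorems 2 and 3 we strengthen, and \citet{martens}, on
which their lower bound is based. Those proofs write an SPN as a sum of at most
$s^2$ balanced products and count the products. They use the exact zeros of the
target distribution, and do not address a fixed approximation error.

Bounds of the form $2^{\Omega(N)}$ were proved by \citet{raz} for monotone
arithmetic circuits and by \citet{bova} for decomposable Boolean circuits.
\citet{goncalves} recently obtained a separation of this order between monotone
and non-monotone probabilistic circuits. Quantitatively, the closest result we
know is that of \citet{gashkov}. From sets that contain no large sumset they
obtain multilinear polynomials whose exact monotone computation needs
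$2^{(1-o(1))N}$ additions and $2^{(1/2-o(1))N}$ multiplications. Condition (S3)
is a thinness condition of the same kind. Theorem~\ref{thm:lower} has no
$2^{o(N)}$ loss, tolerates approximation, and applies to a distribution with a
linear-size network. Reaching the leading constant requires counting sum nodes
and two kinds of other nodes separately, which a count of rectangles does not do.

Lower bounds for approximation were given by \citet{decolnet} and \citet{leland}
for circuits that are also deterministic, a restriction we do not impose. The
scale $2^{N/2}$ is familiar from Boolean circuits with unbounded fan-in, where
\citet{dancik} showed that it is the order of the gate complexity of almost all
functions. Small pseudorandom spaces were used to obtain nearly maximal lower
bounds for read-once branching programs by \citet{andreev}. That division can
shrink monotone arithmetic circuits exponentially was shown by \citet{fomin},
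whose circuits are not subject to def.~\ref{def:tractable}.

Our result has limitations, which suggest three questions.
\begin{enumerate}[nosep]
\item \textbf{Explicitness:} the network is drawn at random, and the constant in
its size is very large. Is there a simple deterministic example?
\item \textbf{Intermediate errors:} for fixed $0<\epsilon<1$ we determine the
required size up to a constant factor. What is the exact constant?
\item \textbf{Signed weights:} can corollary~\ref{cor:signed} be made
exponential?
\end{enumerate}

\appendix
\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:switch}}\label{app:switch}

We first check that the pair in eq.~\ref{eq:switch} stores $g_{z_t\oplus f}$ at
$t'$. In each product the two factors have effective scopes $\{t\}$ and $\{t'\}$.
The control omits $t'$, so these are disjoint and no arc enters the control
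factor. Hence the products are conditionally decomposable, and both sums are
conditionally complete. The numerator has effective scope $\{t,t'\}$ and the
denominator $\{t\}$, so $\eff(r_e)=\{t'\}$. The conditioning scope of the
denominator lies in the scope of the numerator and contains neither $t$ nor $t'$.
It therefore lies in the conditioning scope of the numerator.

On $\{0,1,*\}^N$ the denominator is at least $\frac12$, and $a_0,a_1$ do not
depend on $z_{t'}$. Summing the numerator over $z_{t'}\in\bits$, or setting
$z_{t'}=*$, replaces $b_e$ and $b'_e$ by one and gives the denominator. This
proves condition 1 of def.~\ref{def:store}. Next, $r_e$ is a convex combination
of $b_e$ and $b'_e$ whose coefficients depend on neither $e$ nor $z_{t'}$, so
condition 2 is inherited. On a Boolean input, $r_e=b_e$ if $z_t\oplus f(z)=0$,
and $r_e=b'_e$ otherwise. This is condition 3.

Now let $g_0,g_1$ be stored at $t'$, and let $\varphi$ be one of the $\varphi_i$.
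We claim that $g_\varphi$ can be stored at $t'$ with at most three switches. If
$\varphi$ is a variable, use its indicators as the control. Otherwise $\varphi$
is stored at some $t\ne t'$. Two switches controlled by the indicators of $z_t$
store $g'_0=g_{z_t}$ and $g'_1=g_{z_t\oplus1}$. A third, controlled by the pair
for $\varphi$, stores
\[
 g'_{z_t\oplus\varphi}=g_{z_t\oplus z_t\oplus\varphi}=g_\varphi .
\]
Apply the claim from the bottom up to a complete decision tree on
$\varphi_1,\ldots,\varphi_r$, whose leaves are constants stored at $t'$. This
uses at most $3(2^r-1)$ switches and introduces no other variables. \qed

\subsection{Proof of Theorem~\ref{thm:compile}}\label{app:compile}

Call the variables $x_1,\ldots,x_n,y_1,\ldots,y_m$, and fix $j$. List the gates
of $f_j$ in topological order, and cut the list into at most $|R_j|$ consecutive
groups of at most $r=\lceil C^2\rceil$ gates. Each gate is a function of at most
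$2r$ values entering its group. Each of these is an input outside $R_j$ or a gate
of an earlier group.

By induction on $\ell$, proposition~\ref{prop:switch} stores every gate of group
$\ell$ at the $\ell$-th variable of $R_j$. The scope of this pair contains only
inputs outside $R_j$ and the first $\ell$ variables of $R_j$. It thus omits all
later variables of $R_j$, as the induction requires. Each gate costs
$O(4^r)=O(1)$ switches.

Do this for every $j$. No scope so far contains an output variable. The bit
$h_i(x)$ is a function of $k$ inputs or stored gates, so $O(2^k)$ more switches
store it at $y_i$. The first node of that pair computes $\ind{y_i=h_i(x)}$. Its
effective scope is $y_i$, and it is conditioned only on variables of $x$.

Let the root be the product of these $m$ nodes and the $n$ sums
$\frac12\ind{x_i=0}+\frac12\ind{x_i=1}$, and discard the nodes not below it. The
effective scopes of its children are distinct singletons, and every arc goes from
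an $x$-child to a $y$-child. The root is therefore conditionally decomposable.
It computes $2^{-n}\ind{y=h(x)}$. Each switch has a constant number of nodes and
edges, so the total is $O(n)$.

For the last assertion, replace each leaf $\ind{z_i=e}$ that feeds a switch by
$(1-\theta)\ind{z_i=e}+\theta\ind{z_i=1-e}$, where $0<\theta<1$. These mixtures
and the $n$ uniform sums are valid CMOs. By the scope computation in
app.~\ref{app:switch}, so is each quotient in eq.~\ref{eq:switch}. So is the
root, which has one term and an empty product $A_1$. At $\theta=0$ all
denominators are at least $\frac12$, so the output converges to
$2^{-n}\ind{y=h(x)}$ as $\theta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

Let $a=\lceil N/2\rceil$, which attains the minimum defining $B_N$. Form the
$2^a$ products of indicators of the first $a$ variables. For each assignment $b$
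of positive probability to the other variables, one sum over these products
computes the conditional distribution given $b$. One product multiplies it by the
indicators of $b$. A root sum mixes the results. The size is at most
$2^a+2\cdot2^{N-a}+1$.

Now take a tractable SPQN of size $t$. The leaf children of a sum belong to one
variable, by conditional completeness. A quotient has at most one leaf child,
since its denominator is positive. The leaf children of a product contribute a
conjunction of literals. Hence, on Boolean inputs, the output is a function of
the truth values of at most $t$ conjunctions of literals.

Let the state of a prefix $z_1,\ldots,z_i$ be the set of these conjunctions that
it has not falsified. For prefixes of positive probability, the conditional
distribution of $z_{i+1},\ldots,z_N$ depends only on $i$ and the state. It is a
mixture of at most two terms, each an indicator of $z_{i+1}$ times the
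corresponding distribution for the next state. Three nodes for each $0\le i<N$
and each state suffice. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $A$ be scattered, and put
\[
 \alpha=2^{-N/400},\qquad L=\alpha^{-2}=2^{N/200},\qquad
 \eta=2\alpha^{1/12}=2\cdot2^{-N/4800}.
\]
We take $d$ uniform on $A$ and prove both inequalities with $O(\eta)$ in place of
$\zeta$. Since $\eta=o(\zeta)$, the triangle inequality then covers every
distribution within $2^{-N}$ of $d$. Condition (S1) says that
\begin{equation}\label{eq:marginal}
 d(z_U=b)\le(1+\gamma)2^{-|U|}\qquad\text{for }|U|\le0.6N .
\end{equation}

\paragraph{Two properties of scattered sets.}
The first is a weighted form of the counting argument of \citet{kst}.

\begin{lemma}\label{lem:light}
Let $\mu$ and $\nu$ be nonnegative measures on $\bits^U$ and $\bits^{\bar U}$,
each with total mass at most one and all atoms at most $\alpha$. Then
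$(\mu\otimes\nu)(A)\le\eta$.
\end{lemma}
\begin{proof}
By H\"older's inequality,
\[
 (\mu\otimes\nu)(A)^{12}\le\sum_a\nu(a)\,\mu(\{b:a\in A_b\})^{12}
 =\sum_{b_1,\ldots,b_{12}}\mu(b_1)\cdots\mu(b_{12})\,
 \nu(A_{b_1}\cap\cdots\cap A_{b_{12}}).
\]
Tuples with a repetition contribute at most $\binom{12}2\alpha$. By (S3), the
others contribute at most $11\alpha$. Finally, $77^{1/12}<2$.
\end{proof}

A \emph{list} is a pair $(U,H)$ with $H\subseteq\bits^U$ and $|H|\le L^3$. Call
$U$ \emph{balanced} if $0.45N\le|U|\le0.55N$.

\begin{lemma}\label{lem:clean}
For any family of at most $N^22^{N/2}$ lists there is a set $G\subseteq A$ with
$d(G)\ge1-2^{-N/100}$, such that for each list $(U,H)$ in the family:
\begin{enumerate}[nosep,label=(\roman*)]
\item if $|U|>0.55N$, then no $z\in G$ has $z_U\in H$;
\item if $U$ is balanced, then for each $a\in\bits^{\bar U}$ at most one $b\in H$
has $(b,a)\in G$.
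\end{enumerate}
\end{lemma}
\begin{proof}
In case (i), delete all points with $z_U\in H$. By eq.~\ref{eq:marginal}, applied
to a subset of $U$ of size $\lceil0.55N\rceil$, their mass is at most
$2L^32^{-0.55N}$. In case (ii), delete $(b,a)$ whenever $a\in A_b\cap A_{b'}$ for
distinct $b,b'\in H$. By (S2), the deleted mass is at most
$2L^6\rho2^{-|U|}\le2L^62^{-0.55N}$. Each list thus costs at most
$2\cdot2^{-0.52N}$, and the total is at most $2N^22^{-0.02N}\le2^{-N/100}$.
\end{proof}

\paragraph{Sampling from the SPN.}
We use the standard description of an SPN by induced trees \citep{zhao}. Let
every sum node independently choose a child according to its weights. Define
$Z^v\in\bits^{\scp(v)}$ recursively. A leaf gives the value it indicates, a sum
copies its chosen child, and a product concatenates its children. The children of
a product have disjoint sets of descendants, so their values are independent.
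Hence $Z^v$ has law $\Psi_v$. Let $Z$ be the value at the root.

Let $T$ consist of the nodes reached from the root along product edges and chosen
sum edges. By decomposability $T$ is a tree, and $Z_{\scp(v)}=Z^v$ for $v\in T$.
Put $\out(v)=[N]\setminus\scp(v)$. An \emph{inner event} for $v$ is one
determined by the choices at $v$ and its descendants. An \emph{outer event} for
$v$ is a subevent of $\{v\in T\}$ determined by the path to $v$ in $T$ and by
$Z_{\out(v)}$.

The path to $v$ depends only on choices at proper ancestors of $v$. The branches
leaving it have scopes disjoint from $\scp(v)$, so they contain no descendant of
$v$. This gives two facts, which we use repeatedly:
\begin{itemize}[nosep]
\item conditioning on an outer event for $v$ does not change the law of the
choices at and below $v$;
\item given the intersection of an outer and an inner event for $v$, the parts
$Z_{\scp(v)}$ and $Z_{\out(v)}$ are independent.
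\end{itemize}

\subsubsection*{Proof of eq.~\ref{eq:near}}

We may assume $s\le B_N$. Identify equal leaves and contract products with one
child. Replace each product with more than two children by its own chain of
binary products. The top of the chain is identified with the old node, and the
other nodes of the chain are called \emph{auxiliary}. All remaining nodes are
\emph{original}. There are at most $s$ original internal nodes, and at most
$Ns+2N$ nodes in all. The root, the sum nodes and the children of sum nodes are
original.

\paragraph{Step 1: a walk down the tree.}
Let $I_v=\{b\in\bits^{\scp(v)}:\Psi_v(b)>\alpha\}$, so that $|I_v|\le L$. Call
$v$ \emph{concentrated} if $\Psi_v(I_v)>\frac12$, and \emph{spread} otherwise.
Leaves are concentrated. For each product that has a spread child, fix one such
child and call it \emph{preferred}.

We will also choose sets $O_v\subseteq\bits^{\out(v)}$. The walk starts at the
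root. On visiting $v$, it \emph{passes} $v$ if $v$ is spread,
$Z_{\out(v)}\in O_v$, and $v$ is either a sum or a product with a preferred
child. It then moves to the chosen or preferred child. Otherwise it \emph{stops}
at $v$. Visiting $v$ and passing $v$ are outer events for $v$.

Define the sets $O_v$ in topological order from the root. Once they are fixed for
the proper ancestors of $v$, so is the measure
\[
 \nu_v(b)=\Pr[\text{the walk visits }v,\ Z_{\out(v)}=b].
\]
Start from $O_v=\emptyset$. While some point outside $O_v$ carries more than an
$\alpha$ fraction of the $\nu_v$-mass outside $O_v$, add it to $O_v$, for at most
$\lfloor L\rfloor$ steps. At the end $|O_v|\le L$, and one of the following
holds:
\begin{itemize}[nosep]
\item the mass outside $O_v$ is at most
$(1-\alpha)^{\lfloor L\rfloor}\le4^{-N}$;
\item the normalized restriction of $\nu_v$ to the complement of $O_v$ has all
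atoms at most $\alpha$.
\end{itemize}
At the root, $O_v$ consists of the empty assignment.

Apply lemma~\ref{lem:clean} to the lists $(\scp(v),I_v)$, $(\out(v),O_v)$ and
$([N],I_v\times O_v)$ for all nodes $v$, together with
$([N],I_{c_1}\times I_{c_2}\times O_v)$ for all products $v$ with children
$c_1,c_2$. There are at most $4(Ns+2N)\le N^22^{N/2}$ of them. For the resulting
set $G$, put
\[
 W=\{Z\notin G\},\qquad w=\Pr[W]\le\epsilon+2^{-N/100}.
\]

\paragraph{Step 2: where the walk stops.}
The walk stops at some node $v$ in exactly one of four ways:
\begin{enumerate}[nosep,label=(\alph*)]
\item $v$ is concentrated and $Z_{\out(v)}\notin O_v$;
\item $v$ is spread and $Z_{\out(v)}\notin O_v$;
\item $v$ is concentrated and $Z_{\out(v)}\in O_v$;
\item $v$ is a spread product with two concentrated children $c_1,c_2$, and
$Z_{\out(v)}\in O_v$.
\end{enumerate}
Stopping at $v$ in a given way is an outer event for $v$, and these events
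partition the probability space. Let $\Lambda$ be the event that either the stop
has type (a) or (b) and $Z^v\notin I_v$, or it has type (d) and
$Z^{c_i}\notin I_{c_i}$ for both $i$.

We bound $\Pr[\Lambda,Z\in A]$ by conditioning on the stopping event. For a stop
of type (a) or (b) with probability above $4^{-N}$, apply lemma~\ref{lem:light}
to the conditional law of $Z_{\out(v)}$ and to $\Psi_v$ restricted to the
complement of $I_v$. For type (d), apply it with $U=\scp(c_1)$. The first measure
is then $\Psi_{c_1}$ restricted to the complement of $I_{c_1}$. The second is the
product of the same restriction for $c_2$ with the conditional law of
$Z_{\out(v)}$. Summing over the stopping events gives
\[
 \Pr[\Lambda,\ Z\in A]\le\eta+(Ns+2N)4^{-N}\le2\eta .
\]
Since $G\subseteq A$, it follows that $\Pr[W\cup\Lambda]\le w+2\eta$.

Given any stop of type (b), (c) or (d), the event $W\cup\Lambda$ has probability
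at least $\frac12$:
\begin{itemize}[nosep]
\item In type (b), $Z^v\notin I_v$ with probability at least $\frac12$, and then
$\Lambda$ occurs.
\item In type (c), $Z^v\in I_v$ with probability above $\frac12$, and then $W$
occurs by lemma~\ref{lem:clean}(i).
\item In type (d), put $p_i=\Psi_{c_i}(I_{c_i})>\frac12$. If both
$Z^{c_i}\in I_{c_i}$ then $W$ occurs, and if neither does then $\Lambda$ occurs.
The probability of these two cases is
$p_1p_2+(1-p_1)(1-p_2)=\frac12+\frac12(2p_1-1)(2p_2-1)\ge\frac12$.
\end{itemize}
So the probability of a stop of type (b), (c) or (d) outside $W\cup\Lambda$ is at
most $\Pr[W\cup\Lambda]$. Let $\mathcal E$ be the event that the walk has a stop
of type (a) at some node $u$, that $Z^u\in I_u$, and that $Z\in G$. We have shown
\begin{equation}\label{eq:E}
 \Pr[\mathcal E]\ge1-2w-4\eta .
\end{equation}

\paragraph{Step 3: three nodes on the walk.}
Suppose that $\mathcal E$ occurs. The node $u$ is not the root, where type (a) is
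impossible. Let $g$ be the node before it. Preferred children are spread, so $g$
is a sum node, and therefore $u$ is original and $\scp(g)=\scp(u)$. We have
$Z_{\scp(u)}\in I_u$, $Z_{\out(g)}\in O_g$ and $Z\in G$. By
lemma~\ref{lem:clean}(i), both $\scp(u)$ and its complement have size at most
$0.55N$. Hence they are balanced, and $u$ is not a leaf.

As $\scp(u)\ne[N]$, the walk has passed a product node. A chain can be entered
only at its top, so it has passed an original product node. Let $p$ be the last
one. Following preferred children from $p$ leads to a first original node $c(p)$
below it, which depends only on $p$. All nodes along the way, including $c(p)$,
are spread. They differ from $u$, so the walk passes them. By the choice of $p$,
all nodes of the walk from $c(p)$ to $g$ are sums. Thus
\[
 \scp(c(p))=\scp(g)=\scp(u).
\]

\paragraph{Step 4: one assignment for each node.}
We define three disjoint classes of original internal nodes, and give each member
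$v$ a list $(U_v,H_v)$ and an event $F_v$.
\begin{enumerate}
\item $v$ is concentrated. Its list is $(\scp(v),I_v)$, and $F_v$ is the event
that the walk visits $v$.
\item $v$ is a spread sum. Its list is $(\out(v),O_v)$, and $F_v$ is the event
that the walk passes $v$ and the chosen child of $v$ is concentrated.
\item $v$ is a spread product for which $c(v)$ is defined and is a sum. Its list
is $(\out(c(v)),O_{c(v)})$. The event $F_v$ is that the walk passes $v$ and
$c(v)$, and that following chosen children from $c(v)$ leads through spread sums
only to a concentrated node.
\end{enumerate}
On $F_v$, the node $v$ is respectively the last node visited, the last node
passed, or the last original product passed. So the events within each class are
disjoint. Each $F_v$ is the intersection of an outer and an inner event, for $v$
in the first two classes and for $c(v)$ in the third. Hence $Z_{U_v}$ and
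$Z_{\bar U_v}$ are independent given $F_v$.

Let $V^*$ be the set of these nodes for which $U_v$ is balanced, $H_v$ is
nonempty and $\Pr[F_v]>0$. For $v\in V^*$, let $b_v$ maximize
$\Pr[Z_{U_v}=b\mid F_v]$ over $b\in H_v$. Consider the map $(b,a)\mapsto(b_v,a)$
on the points $(b,a)\in G$ with $b\in H_v\setminus\{b_v\}$. By
lemma~\ref{lem:clean}(ii) it is injective and its image avoids $G$. By
independence it does not decrease conditional probability. Therefore
\[
 \Pr\big[F_v,\ Z\in G,\ Z_{U_v}\in H_v\setminus\{b_v\}\big]\le\Pr[F_v\cap W].
\]
Summed over $V^*$, the right side is at most $3w$.

By step 3, on $\mathcal E$ each $v\in\{u,g,p\}$ lies in $V^*$, the event $F_v$
occurs, and $Z_{U_v}\in H_v$. With eq.~\ref{eq:E}, we conclude that with
probability at least $1-5w-4\eta$ the event $\mathcal E$ occurs and $Z_{U_v}=b_v$
for all three nodes.

\paragraph{Step 5: counting.}
Define
\[
 \Phi(z)=\sum_{v\in V^*}2^{|U_v|}\,\ind{z_{U_v}=b_v}.
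\]
On the event just described, the distinct nodes $u,g,p$ contribute
$2^a+2\cdot2^{N-a}\ge B_N$, where $a=|\scp(u)|$. So the set
$\{z:\Phi(z)\ge B_N\}$ has $\Psi$-mass at least $1-5w-4\eta$, and its $d$-mass is
smaller by at most $\epsilon$. By eq.~\ref{eq:marginal}, each term of $\Phi$ has
mean at most $1+\gamma$ under $d$. Hence
\[
 (1+\gamma)s\ \ge\ \E_d\Phi\ \ge\ (1-5w-4\eta-\epsilon)B_N
 \ \ge\ (1-6\epsilon-O(\eta))B_N .
\]
Since $\gamma\le\eta$, eq.~\ref{eq:near} follows.

\subsubsection*{Proof of eq.~\ref{eq:far}}

We return to the given SPN, and may assume $s\le2^{N/2}$. We begin with a
standard three-part decomposition (compare lemma 3.2 of \citealp{zhu}). Call a
product node \emph{central} if its scope has size above $N/2$ and the scope of
each child has size at most $N/2$. The nodes of $T$ with scope size above $N/2$
form a path, whose last node is the only central node of $T$. Thus
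\[
 \Psi=\sum_{v\text{ central}}\lambda_vP_v,\qquad
 \lambda_v=\Pr[v\in T],\qquad\sum_v\lambda_v=1,
\]
where $P_v$ is the law of $Z$ given $v\in T$.

Under $P_v$, the scopes of the children and the possibly empty set $\out(v)$ are
independent blocks of size at most $N/2$. While there are at least four blocks,
merge the two smallest, whose union has size at most $N/2$. This gives
$P_v=\mu_1\otimes\mu_2\otimes\mu_3$ on blocks $S_1,S_2,S_3$ of size at most
$N/2$, where $|S_3|\le N/3$. Let $H_i$ be the set of atoms of $\mu_i$ of mass
above $\alpha$, and put $\ell_i=1-\mu_i(H_i)$. Call block $i$ of a point $z$
\emph{light} if $z_{S_i}\notin H_i$. Apply lemma~\ref{lem:clean} to the lists
$(\bar S_i,\prod_{j\ne i}H_j)$, for all $i$ and all central $v$, to obtain a set
$G$.

Fix $v$. By lemma~\ref{lem:light}, the points of $A$ with at least two light
blocks have $P_v$-mass at most $3\eta$. Since $|\bar S_3|>0.55N$, every point of
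$G$ has block 1 or block 2 light. It remains to treat, for $i=1,2$, the set $G_i$
of points of $G$ whose only light block is $i$.

Put $U=\bar S_i$, $H=\prod_{j\ne i}H_j$ and $\nu=\bigotimes_{j\ne i}\mu_j$. If
$|U|>0.55N$, then $G_i$ is empty. Otherwise $U$ is balanced, so the sets
$D_b=\{a:(b,a)\in G_i\}$ for $b\in H$ are pairwise disjoint. They also avoid
$H_i$. By eq.~\ref{eq:marginal}, $d(z_U=b)\le\kappa$, where
$\kappa=(1+\gamma)2^{-N/2}$. Using $\min\{x,y\}\le\sqrt{xy}$ and then the
Cauchy--Schwarz inequality,
\[
 \sum_{z\in G_i}\min\{d(z),\lambda_vP_v(z)\}
 \le\sum_{b\in H}\sqrt{\kappa\lambda_v\,\nu(b)\,\mu_i(D_b)}
 \le\sqrt{\kappa\lambda_v\,(1-\ell_{3-i})\,\ell_i}.
\]
By Cauchy--Schwarz again,
$\sqrt{\ell_1(1-\ell_2)}+\sqrt{(1-\ell_1)\ell_2}\le1$. Summing over $v$ yields
\begin{align*}
 1-\epsilon&\le d(A\setminus G)+\sum_v\sum_{z\in G}\min\{d(z),\lambda_vP_v(z)\}\\
 &\le2^{-N/100}+3\eta+\sum_v\sqrt{\kappa\lambda_v}
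 \ \le\ 2^{-N/100}+3\eta+\sqrt{\kappa s}
 \ \le\ \sqrt{s/2^{N/2}}+O(\eta).
\end{align*}
This completes the proof of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

A random function is \emph{$k$-wise independent} if its values at any $k$ or
fewer distinct points are independent and uniform.

We use the following result of \citet{spielman}. There is a constant
$0<\beta<1$ such that for every $n$ there is a linear map
$E:\F_2^n\to\F_2^{n'}$, with $n\le n'=O(n)$, which is computed by $O(n)$ binary
XOR gates and sends every nonzero vector to a vector of weight at least
$\beta n'$. Reversing the edges of this circuit gives a circuit of size $O(n)$
for the transpose $E^\top$. The next lemma is the hashing construction of
\citet{ikos}. We include a proof for completeness.

\begin{lemma}\label{lem:hash}
For each fixed $k$ there is a $k$-wise independent random function
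$f:\bits^n\to\bits^n$ that always has a Boolean circuit of size $O(n)$.
\end{lemma}
\begin{proof}
Fix an integer $D$ with $(1-\beta)^{D\beta/k}\le\frac18$, and choose independent
uniform tuples $J_1,\ldots,J_{n'}\in[n']^D$. For $x\ne0$, the probability that
$(Ex)_{J_j}=0$ for at least $\beta n'/k$ indices $j$ is at most
$2^{n'}8^{-n'}$. By a union bound we may fix tuples for which this happens for no
$x\ne0$.

Let $\tau_1,\ldots,\tau_{n'}:\bits^D\to\bits$ be independent uniformly random
tables. Put $t(x)_j=\tau_j((Ex)_{J_j})$ and $f(x)=E^\top t(x)$. This function has
a circuit of size $O(n)$.

Take distinct $x_1,\ldots,x_r$ with $r\le k$, and vectors
$\xi_1,\ldots,\xi_r\in\F_2^n$ that are not all zero, say $\xi_1\ne0$. Fewer than
$\beta n'$ indices $j$ satisfy $(Ex_1)_{J_j}=(Ex_i)_{J_j}$ for some $i>1$. So
some $j$ in the support of $E\xi_1$ is not among them. The table entry
$\tau_j((Ex_1)_{J_j})$ then occurs exactly once in
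\[
 \sum_i\langle\xi_i,f(x_i)\rangle=\sum_i\langle E\xi_i,t(x_i)\rangle ,
\]
which is therefore a uniform bit. All nontrivial Fourier coefficients of the law
of $(f(x_1),\ldots,f(x_r))$ vanish, so this law is uniform.
\end{proof}

\paragraph{The construction.}
Let $m=\lceil N/10\rceil$, $n=N-m$ and $k=144$. Choose disjoint sets
$R_1,\ldots,R_k\subseteq[n]$ of size $\lfloor n/k\rfloor$. Let $f_1,\ldots,f_k$
be independent functions from lemma~\ref{lem:hash} on $n-\lfloor n/k\rfloor\ge m$
inputs, truncated to $m$ outputs. Define
\[
 h(x)=\bigoplus_{j=1}^kf_j\big(x_{[n]\setminus R_j}\big),\qquad
 A=\{(x,h(x)):x\in\bits^n\}.
\]
Then $|A|=\rho2^N$, and theorem~\ref{thm:compile} provides both of the required
networks for every outcome of $h$. It remains to show that $A$ is scattered with
positive probability.

First, $h$ is $k$-wise independent, by the unique-position argument familiar from
tabulation hashing \citep{siegel}. Take distinct $x_1,\ldots,x_r$ with $r\le k$.
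Each $x_i$ with $i>1$ agrees with $x_1$ outside $R_j$ for at most one $j$. So for
some $j$ the restriction of $x_1$ to $[n]\setminus R_j$ differs from that of
every other $x_i$. The value of $f_j$ there is uniform and independent of all
other values used in $h(x_1),\ldots,h(x_r)$. Hence $h(x_1)$ is uniform given
$h(x_2),\ldots,h(x_r)$, and induction on $r$ proves the claim.

\paragraph{Conditions (S1) and (S2).}
Let $Y=\sum_iY_i$ be a sum of $72$-wise independent indicator variables, with
mean $\mu\ge1$. In the expansion of $\E(Y-\mu)^{72}$, a term vanishes unless each
of its indices occurs at least twice. Also $|\E(Y_i-\E Y_i)^j|\le\E Y_i$ for
$j\ge2$. Hence $\E(Y-\mu)^{72}=O(\mu^{36})$, and for $\delta>0$,
\begin{equation}\label{eq:tail}
 \Pr[Y>(1+\delta)\mu]=O\big((\delta^2\mu)^{-36}\big).
\end{equation}

Fix $U$ with $|U|\le0.6N$. The number $|A_b|$ is a sum of $144$-wise independent
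indicators, one for each $x$ consistent with $b$. Its mean is
$\mu=\rho2^{N-|U|}$, and $\gamma^2\mu\ge2^{0.2N-1}$. By eq.~\ref{eq:tail}, (S1)
fails for this $b$ with probability $O(2^{-7.2N})$.

Now let $b\ne b'$. If they agree on all $x$-coordinates in $U$, then
$A_b\cap A_{b'}$ is empty, because $A$ is the graph of a function. Otherwise
$|A_b\cap A_{b'}|$ is a sum of indicators, one for each assignment to the
$x$-coordinates outside $U$. Each depends on the values of $h$ at two points, and
these pairs of points are disjoint. So the indicators are $72$-wise independent.
The mean of their sum is $\rho^22^{N-|U|}\ge2^{0.2N-2}$. By eq.~\ref{eq:tail}
with $\delta=1$, (S2) fails for this pair with probability $O(2^{-7.2N})$.

There are at most $5^N$ triples $(U,b,b')$. Thus (S1) and (S2) hold with
probability $1-2^{-\Omega(N)}$.

\paragraph{Condition (S3).}
A violation consists of a set $U$, twelve distinct assignments to $U$ and twelve
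distinct assignments to $\bar U$, all of whose $144$ combinations lie in $A$.
There are at most $2^N2^{12N}$ candidates. A candidate has probability zero if
two of its points share their $x$-part, and probability
$\rho^{144}\le2^{-14.4N}$ otherwise. So (S3) fails with probability at most
$2^{-1.4N}$, and $A$ is scattered with probability $1-2^{-\Omega(N)}$. \qed

\subsection{Proof of Corollary~\ref{cor:signed}}\label{app:signed}

For a prime power $q$, an even $r\le q$ and distinct
$\xi_1,\ldots,\xi_r\in\F_q$, let
\[
 \mathrm{NW}_{q,r}=\sum_{g\in\F_q[z],\ \deg g<r/2}\ \prod_{i=1}^rX_{i,g(\xi_i)} .
\]
Theorem 1.1 of \citet{zhu} states that if $r\to\infty$ with
$r\sqrt{\log r}=o(\log q)$, then over any field every fan-in two arithmetic
circuit for $\mathrm{NW}_{q,r}$ has at least $q^{(1/2-o(1))\sqrt r}$ gates. We
take $q=2^\ell$ and $r=2\lfloor\ell/\log_2\ell\rfloor$, which meets this
condition.

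Consider $rq$ bits $x_{i,a}$, for $i\in[r]$ and $a\in\F_q$. Let $f(x)=1$ exactly
when $x$ is the exponent vector of a monomial of $\mathrm{NW}_{q,r}$. This
function has a circuit of size $O(rq)$. Testing that a block has exactly one 1
takes $O(q)$ gates. So does writing its position in binary: the top bit is the OR
of the upper half, and one recurses on the coordinatewise OR of the two halves.
What remains is to test an $r\ell$-bit string for membership in a fixed
$\F_2$-linear space, which takes $O(r^2\ell^2)$ gates.

Add $rq$ inputs that $f$ does not read and one output bit $y$, so that $N=2rq+1$.
By theorem~\ref{thm:compile} with $k=m=1$, the distribution
$2^{-2rq}\ind{y=f(x)}$ has a tractable SPQN with $O(N)$ nodes and edges.

Suppose that a D\&C SPN of size $s$ with complex weights computes it. Regard the
indicators as formal variables. By induction on the nodes, the root is a linear
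combination of the monomials $\prod_{i=1}^N\ind{z_i=b_i}$, and the coefficient of
each is the value of the network at $b$. Substitute $X_{i,a}$ for
$\ind{x_{i,a}=1}$ and $1$ for $\ind{x_{i,a}=0}$. Evaluate the remaining
indicators with $y$ and all the added inputs equal to one. The result is
$2^{-2rq}\,\mathrm{NW}_{q,r}$.

The network has at most $s(s+2N)$ edges, so $\mathrm{NW}_{q,r}$ has a fan-in two
circuit with $O(s(s+N))$ gates. Since $q=N^{1-o(1)}$ and
$r=\Theta(\log N/\log\log N)$, the cited theorem gives
$s\ge N^{\Omega(\sqrt{\log N/\log\log N})}$. \qed

\end{document}
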